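# Dual subgradient method with random averaging beyond the square-root rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize a continuous concave function over a compact convex set subject to $m$ linear equations. The dual problem is assumed to be solvable, best responses to prices are exact, and bounds on an optimal price and on the residuals are known. We show that the dual subgradient method with averaging accelerates when its weights and starting data are suitably randomized. Without smoothness or strong concavity, the $t$-th primal-dual iterate has expected error $O(\min\{m,t\}^{1/6}\,t^{-2/3}\ln t)$. Up to logarithms, this improves on the order $t^{-1/2}$ as soon as $t$ exceeds $m$, which is where the classical lower bound ends. The scheme is a heavy ball method whose coefficients are drawn in advance, and the same bound holds for every Lipschitz convex function that has a minimizer. The proof uses the fact that the iteration preserves volume. In resource allocation, we obtain decentralized price adjustments with this rate, in which the agents share a random sequence of weights.

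**Keywords:** nonsmooth convex optimization, dual subgradient methods, random averaging, heavy ball method, entropy, resource allocation

## 1 Introduction

A dual subgradient method can be read as a market process. Producers respond to prices, and each price reacts to the excess demand for its own resource. Classical rate estimates concern averages of past iterates, see e.g. [12]. Nesterov and Shikhman [17] moved the averaging inside the process, building on their quasi-monotone methods [16]. In their scheme, production is an average of best responses, a price forecast is proportional to the current excess demand, and the price is an average of forecasts. The whole sequence of productions and prices then converges at the rate $O(t^{-1/2})$.

This rate is usually called optimal. However, the lower bound behind that term needs the number $m$ of resources to be at least of order $t$ [10, 14]. A market has a fixed number of resources and runs indefinitely. For such a market, the lower bound does not say whether a process of the same simplicity can be faster.

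Our main result is that it can. We keep the three steps of [17], start them at random, and replace the equal weights in the two averages by two interlaced sequences of random weights. Let $G$ bound the norm of the excess demand and $R$ the norm of an equilibrium price vector. With exact best responses, the expected error of the $t$-th primal-dual iterate is at most

$$
C\,GR\,\frac{\min\{m,t\}^{1/6}}{t^{2/3}}\,\ln(t+1),
$$

where $C$ is an absolute constant. With an additional factor $\delta^{-1}\ln(t+1)$, the bound holds for all $t$ simultaneously with probability $1-\delta$. The dual part of the result applies to every Lipschitz convex function on $\mathbb R^m$ that has a minimizer. Up to logarithms, a heavy ball method with random coefficients therefore reaches accuracy $\varepsilon GR$ with $m^{1/4}\varepsilon^{-3/2}$ subgradients, in place of $\varepsilon^{-2}$.

Known improvements of the order $t^{-1/2}$ need more structure or more elaborate steps. Fast dual gradient methods assume strong concavity [1], and smoothing [15] changes the problems that the producers solve. Randomized smoothing [8] needs only $m^{1/4}\varepsilon^{-1}$ iterations, but still $\varepsilon^{-2}$ subgradients. The analysis of the subgradient method in fixed dimension [3] removes a logarithm from the last-iterate bound and leaves the exponent unchanged.

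Cutting plane methods need only $O(m\ln(m/\varepsilon))$ subgradients [11], far fewer than our method at high accuracy, and they allow primal recovery [13]. They use $m\times m$ matrices that couple all markets, and their guarantee does not cover every posted price. Woodworth and Srebro [21] asked what is achievable with less memory. The recursive methods of [4] improve on $\varepsilon^{-2}$ with linear memory for $\varepsilon\le m^{-\Omega(m)}$. We know of no earlier method with coefficients fixed in advance that improves the exponent $1/2$ on the full class in every fixed dimension.

The proof rests on the following observation. For fixed weights, an iteration is a volume-preserving bijection of $\mathbb R^{2m+1}$. The information that the new state carries about the latest weights therefore equals the increase of entropy. Over $T$ iterations, this increase is $O(m\ln T)$. Hence most iterations look like fresh random steps even when they are read backwards. The usual potential of the method tends to grow under a fresh random step in either direction of time, so its actual growth must be small. In effect, the classical sum of squared step sizes $\sum\gamma[t]^2$ is replaced by $(m\ln T)^{1/3}(\sum\gamma[t]^3)^{2/3}$.

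Several ingredients come from other contexts. Evaluating a gradient at a random point of a segment is used in sampling [5, 19] and in nonconvex optimization [7, 22]. Random time steps for smooth accelerated methods appear in [9], and the Hamiltonian view of momentum in [20]. Bias is bounded by mutual information in [18], and entropy increments control random walks in [2]. Our contribution is the comparison of forward and backward steps in Lemma 2, and the rate that follows from it.

No first-order method admits a bound of the above form with a power of $m$ smaller than $1/6$. We also prove that no power-law choice of the parameters improves the exponent $2/3$ for our scheme, even for $m=1$. We do not know whether another scheme with predetermined coefficients has a better exponent. The constant $C$ has not been optimized.

Section 2 presents the method and its convergence. Section 3 applies it to resource management, distribution and auctions. The longer proofs are collected in the Appendix.

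Throughout, $\|\cdot\|$ is the Euclidean norm, $p^{(k)}$ is the $k$-th coordinate of $p$, and $p_+$ is the coordinatewise positive part. The letter $C$ denotes absolute constants that may change from line to line. Mutual information is measured with natural logarithms. We use its chain rule and Pinsker's inequality $d_{TV}^2\le\frac12 D_{KL}$ [6].

## 2 Dual subgradient method with random averaging

Let $X\subset\mathbb R^n$ be convex and compact, and let $f$ be concave and continuous on $X$. For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we study the feasible problem

$$
f^*\stackrel{\rm def}{=}\max_{x\in X}f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}
$$

Inequality constraints are reduced to this form in Section 3. The dual problem is

$$
\Psi^*\stackrel{\rm def}{=}\inf_{p\in\mathbb R^m}\Psi(p),\qquad 
\Psi(p)\stackrel{\rm def}{=}\max_{x\in X}\,[f(x)+\langle p,b-Ax\rangle]. \tag{2}
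$$

The minimax theorem gives $f^*=\Psi^*$.

**Assumption 1 (Bounds)** *The function $\Psi$ has a minimizer $p^*$. Positive numbers $R\ge\|p^*\|$ and $G\ge\max_{x\in X}\|Ax-b\|$ are known.*

**Assumption 2 (Best responses)** *For every $p\in\mathbb R^m$, an exact maximizer $x(p)$ in (2) is available. The selection $x(\cdot)$ is Borel measurable.*

The excess supply $g(p)\stackrel{\rm def}{=}b-Ax(p)$ is a subgradient of $\Psi$ at $p$.

**Definition 1 (Random weights)** *Fix parameters $1\ge\gamma[1]\ge\gamma[2]\ge\dots>0$. Make the following draws independently for different $t$.*

*(i) For $t=0$, draw $\lambda[0]$ uniformly from $[4,5]$. Set $\mu[0]=\lambda[0]$ and $\beta[0]=0$.*

*(ii) For $t\ge1$, draw $\lambda[t]$ uniformly from $[\gamma[t]/4,\gamma[t]]$, and then $\alpha[t]$ uniformly from $[0,\lambda[t]]$. Set*

$$
\beta[t]=\lambda[t]-\alpha[t],\qquad \mu[t]=\beta[t-1]+\alpha[t].
$$

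*The accumulated weights are $W[t]=\sum_{r=0}^t\lambda[r]$ and $M[t]=\sum_{r=0}^t\mu[r]$.*

Thus time is cut into periods of lengths $\lambda[t]$, and producers are consulted at one random instant of each period. A response is weighted by the length of its period. A forecast is weighted by the time $\mu[t]$ between two consultations.

> **Dual Subgradient Method with Random Averaging (DSMR)**
>
> Draw $p[0]=p^+[0]$ and $\zeta$ uniformly from $[-R/\sqrt m,R/\sqrt m]^m$, independently of each other and of the weights. For $t\ge0$:
>
> 1. Average the best responses: $\displaystyle x[t]=\frac1{W[t]}\sum_{r=0}^t\lambda[r]\,x(p[r])$.
>
> 2. Compute the forecast: $\displaystyle p^+[t+1]=\zeta+\frac RG\,W[t]\,(Ax[t]-b)$.
>
> 3. Average the forecasts: $\displaystyle p[t+1]=\frac1{M[t+1]}\sum_{r=0}^{t+1}\mu[r]\,p^+[r]$.

Both averages can be updated recursively. We measure the error of the current iterate by

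$$
\mathcal E[t]\stackrel{\rm def}{=}\Psi(p[t])-\Psi^*+|f(x[t])-f^*|+R\,\|Ax[t]-b\|. \tag{3}
$$

In Lemmata 1–4 and the preparations for them, we normalize $G=R=1$ and $\Psi^*=0$. This amounts to replacing $p,A,b,f$ by $p/R$, $A/G$, $b/G$ and $(f-f^*)/(GR)$.

We first write DSMR as a motion in a state space. For $q=(P,W)\in\mathbb R^m\times(0,\infty)$, put

$$
\Phi(q)=W\,\Psi(P/W),\qquad g(q)=g(P/W).
$$

The function $\Phi$ is convex, nonnegative and 1-Lipschitz in $P$. With $p=P/W$, it has the subgradient

$$
\nabla\Phi(q)=(g(p),\ell(p)),\qquad \ell(p)\stackrel{\rm def}{=}\Psi(p)-\langle g(p),p\rangle=f(x(p)).
$$

The *state* is $S[t]=(q[t],z[t])\in\mathbb R^{2m+1}$, where

$$
z[t]=p^+[t+1]=\zeta-\sum_{r=0}^t\lambda[r]g(p[r]),\qquad 
q[t]=(P[t],W[t]),\qquad P[t]=M[t]p[t]+\beta[t]z[t].
$$

Put $v[t]=(z[t],1)$. Since $W[t]=M[t]+\beta[t]$, the vector $P[t]/W[t]$ is an average of forecasts. Hence

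$$
\|z[t]\|\le D[t],\qquad \|P[t]\|\le W[t]D[t],\qquad\text{where } D[t]\stackrel{\rm def}{=}1+W[t]. \tag{4}
$$

When discussing a single iteration $t\ge1$, we drop the index of the weights and write $S=(q,z)$ for $S[t-1]$ and $S'=(q',z')$ for $S[t]$. Then $q+\alpha v=M[t]\,(p[t],1)$, and the iteration reads

$$
z'=z-\lambda\,g(q+\alpha v),\qquad q'=q+\alpha v+\beta v'. \tag{5}
$$

Our potential is

$$
V[t]\stackrel{\rm def}{=}\Phi(q[t])-\sum_{r=0}^t\lambda[r]\,\ell(p[r])+\frac12\|z[t]\|^2+4 .
$$

**Lemma 1 (Estimation of the error)** *We have $V[0]\le27$ and $V[t]\ge0$ for all $t$. For $t\ge1$,*

$$
\mathcal E[t]\le\frac{4\,(V[t-1]+3V[t]+1)}{t\,\gamma[t]}.
$$

The growth of $V$ is controlled by two quantities. The first measures the curvature of $\Phi$ along the current line. With $\varphi(r)=\Phi(q+rv)$, set

$$
\kappa[t]=\varphi(2\gamma)-\varphi(\gamma)-\varphi(0)+\varphi(-\gamma)\ge0,\qquad 
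K[t]=\gamma\,(\kappa[t]+4\gamma^2). \tag{6}
$$

The second is an amount of information. Let $\mathcal F[t]$ be the $\sigma$-algebra generated by $p[0]$, $\zeta$ and the weights up to time $t$. For an event $B\in\mathcal F[t-1]$ of positive probability, write $\mathbb E_B$ for the expectation under $\mathbb P(\cdot\mid B)$. Let $\mathcal I_B[t]$ be the mutual information between $(\alpha[t],\beta[t])$ and $S[t]$ under this law.

**Lemma 2 (Estimation of one step)** *For every $t\ge1$ and every such event $B$,*

$$
\mathbb E_B\big(V[t]-V[t-1]\big)\le\min\Big\{\tfrac32\gamma[t]^2,\ \ 11\,\big(\mathbb E_BK[t]\big)^{2/3}\,\mathcal I_B[t]^{1/3}\Big\}.
$$

The first bound in Lemma 2 is the classical one. The next two lemmata show that both factors in the second bound have small sums.

**Lemma 3 (Total information)** *Let $\tau\le T$ be a stopping time and $B_t=\{\tau\ge t\}$. Omitting terms with $\mathbb P(B_t)=0$, we have*

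$$
\sum_{t=1}^T\mathbb P(B_t)\,\mathcal I_{B_t}[t]\le6m\ln(T+6).
$$

**Lemma 4 (Total curvature)** *For $0\le t_0<T$, every trajectory satisfies*

$$
\sum_{t=t_0+1}^TK[t]\le148\sum_{t=t_0+1}^T\gamma[t]^3+256\,D[t_0]\,\gamma[t_0+1]^2 .
$$

These lemmata are proved in the Appendix. They suggest the parameters

$$
\gamma[t]=t^{-1/3}\min\{m,t\}^{-1/6},\qquad t\ge1. \tag{7}
$$

**Theorem 1 (Convergence of DSMR)** *Under Assumptions 1 and 2, run DSMR with the parameters (7). Then, for every $t\ge1$,*

$$
\mathbb E\,\mathcal E[t]\le C\,GR\,\frac{\min\{m,t\}^{1/6}}{t^{2/3}}\,\ln(t+1). \tag{8}
$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E[t]\le\frac{C\,GR}{\delta}\,\frac{\min\{m,t\}^{1/6}}{t^{2/3}}\,\ln^2(t+1)\qquad\text{for all }t\ge1. \tag{9}
$$

**Proof:**

We use the normalization above. Fix $T\ge1$ and a stopping time $\tau\le T$. Then

$$
\mathbb EV[\tau]=\mathbb EV[0]+\sum_{t=1}^T\mathbb P(B_t)\,\mathbb E_{B_t}\big(V[t]-V[t-1]\big).
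$$

Apply the first bound of Lemma 2 for $t\le m$ and the second for $t>m$. Since $K[t]\ge0$, we have $\mathbb P(B_t)\mathbb E_{B_t}K[t]\le\mathbb EK[t]$. Hölder's inequality gives

$$
\mathbb EV[\tau]\le27+\frac32\sum_{t=1}^{\min\{m,T\}}\frac1t
+11\Big(\sum_{t=m+1}^T\mathbb EK[t]\Big)^{2/3}\Big(\sum_{t=1}^T\mathbb P(B_t)\,\mathcal I_{B_t}[t]\Big)^{1/3}.
$$

For $t>m$ we have $\gamma[t]^3=m^{-1/2}/t$. Also $D[m]\le6+2\sqrt m$ and $\gamma[m+1]^2\le1/m$. By Lemma 4, the sum in the first bracket is at most $Cm^{-1/2}\ln(T+1)$. By Lemma 3, the sum in the second is at most $Cm\ln(T+1)$. The powers of $m$ cancel, and

$$
\mathbb EV[\tau]\le C\ln(T+1). \tag{10}
$$

Taking $\tau=t-1$ and $\tau=t$ and applying Lemma 1, we obtain (8).

Next, stop when $V$ first reaches a level $L>0$, or at time $T$ if this comes earlier. As $V\ge0$, inequality (10) yields

$$
\mathbb P\Big(\max_{t\le T}V[t]\ge L\Big)\le\frac{C\ln(T+1)}{L}.
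$$

Use this with $T_j=2^{2^j}$ and failure probability $2^{-j-1}\delta$ for $j\ge0$. With probability at least $1-\delta$, we get $\max_{t\le T_j}V[t]\le C4^j/\delta$ for all $j$. The least $j$ with $t\le T_j$ satisfies $2^j\le C\ln(t+1)$. Lemma 1 now gives (9). $\square$

Eliminating the forecasts from DSMR gives, for $t\ge1$, the heavy ball recursion

$$
p[t+1]=p[t]+\frac{\mu[t+1]\,M[t-1]}{\mu[t]\,M[t+1]}\,\big(p[t]-p[t-1]\big)-\frac RG\,\frac{\mu[t+1]\,\lambda[t]}{M[t+1]}\,g(p[t]). \tag{11}
$$

It is started by Step 3 with $p^+[1]=\zeta-\frac RG\lambda[0]g(p[0])$. Apart from one subgradient, an iteration needs $O(m)$ arithmetic operations and $O(m)$ stored numbers.

**Corollary 1 (Nonsmooth convex minimization)** *Let $\Psi$ be any $G$-Lipschitz convex function on $\mathbb R^m$ with a minimizer of norm at most $R$, and let $g$ be a Borel selection of its subgradients. For the method (11) with the parameters (7), the bounds (8) and (9) hold with $\Psi(p[t])-\Psi^*$ in place of $\mathcal E[t]$.*

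**Proof:**

The state and the potential are defined by $\Psi$ and $g$ alone. The primal problem enters the proofs only in the estimate of the two primal terms of (3) in Lemma 1. $\square$

On the class of Corollary 1, every deterministic or randomized first-order method has worst-case error $\Omega(GR/\sqrt t)$ as long as $t$ is at most a small constant times $m$ [10, 14]. Taking $t$ proportional to $m$ shows that no method satisfies (8) with a smaller exponent in place of $1/6$. For DSMR, the exponent of $t$ is exact in the following sense. The proof is in the Appendix.

**Proposition 1 (Sharpness of the exponent)** *Let $m=n=1$, $X=[-1,1]$, $f=0$, $A=1$, $b=0$ and $G=R=1$. Run DSMR with $\gamma[t]=t^{-s}$ for any $s\in[0,1]$. Then $\limsup_{t\to\infty}t^{2/3}\mathcal E[t]>0$ almost surely.*

## 3 Optimal resource allocation

We now turn to the three markets of [17]. Their constraints are inequalities, which we convert into equations by allowing free disposal. Posted prices may then be negative, and the dual estimates concern their positive parts.

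**Lemma 5 (Free disposal)** *Consider (1) with the constraint $Ax\le b$, and assume that some $\bar x\in X$ satisfies $A\bar x<b$. Let $d\in\mathbb R^m_+$ satisfy $b-Ax\le d$ on $X$. The problem*

$$
\max_{x\in X,\ 0\le s\le d}f(x)\quad\text{s.t.}\quad Ax+s=b
$$

*has the same optimal value. Its dual objective $\tilde\Psi$ is minimized on $\mathbb R^m$ by every minimizer of $\Psi$ on $\mathbb R^m_+$, and such minimizers exist. Moreover, for all $p$, $x$ and $s\ge0$,*

$$
\Psi(p_+)\le\tilde\Psi(p),\qquad \|(Ax-b)_+\|\le\|Ax+s-b\|.
$$

**Proof:**

The two problems have the same feasible points $x$. Slater's condition ensures that $\Psi$ attains its minimum on $\mathbb R^m_+$. We have $\tilde\Psi(p)=\Psi(p)+\langle d,(-p)_+\rangle$, so $\tilde\Psi=\Psi$ on $\mathbb R^m_+$. From $p_+=p+(-p)_+$ and $b-Ax\le d$ we get $\Psi(p_+)\le\tilde\Psi(p)$. This also proves the claim about minimizers. The last inequality follows from $s\ge0$. $\square$

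### 3.1 Resource management

There are $I$ producers and a stock $b\in\mathbb R^m_+$ of resources. Producer $i$ has a compact convex production set $X_i\subset\mathbb R^n_+$, a continuous concave profit $f_i$, and a matrix $A_i\in\mathbb R_+^{m\times n}$ of resource requirements. The problem is

$$
f^*=\max_{x_i\in X_i}\ \sum_{i=1}^If_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^IA_ix_i\le b, \tag{12}
$$

with the dual objective

$$
\Psi(p)=\sum_{i=1}^I\Psi_i(p)+\langle p,b\rangle,\qquad 
\Psi_i(p)=\max_{x_i\in X_i}\,[f_i(x_i)-\langle p,A_ix_i\rangle].
$$

Since $A_ix_i\ge0$, we may take $d=b$ in Lemma 5. The best response $s(p)$ withholds the stock $b^{(k)}$ if $p^{(k)}<0$ and releases it otherwise. With the weights and the initialization of DSMR, we obtain the following process.

> **Resource Management with Random Averaging (MANR)**
>
> 1. Producer $i$ implements $x_i[t]$, the $\lambda$-weighted average of its best responses to $p[0],\dots,p[t]$. The withheld stock $s[t]$ is averaged in the same way.
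>
> 2. The manager of resource $k$ computes the $k$-th coordinate of
> $p^+[t+1]=\zeta+\frac RG\,W[t]\,\big(\sum_iA_ix_i[t]+s[t]-b\big)$.
>
> 3. Each manager posts the $\mu$-weighted average of its own forecasts.

A manager observes only the excess demand for one resource. The weights are common to all agents and can be published before the process starts.

**Theorem 2 (Convergence of Resource Management)** *Assume Slater's condition for (12) and exact Borel best responses. Let $R>0$ bound the norm of an equilibrium price vector, and let $G\ge\|b\|+\max\|\sum_iA_ix_i\|$. For MANR with the parameters (7), the quantity*

$$
\Psi(p[t]_+)-f^*+\Big|\sum_if_i(x_i[t])-f^*\Big|+R\,\Big\|\Big(\sum_iA_ix_i[t]-b\Big)_+\Big\| \tag{13}
$$

*obeys the bounds (8) and (9).*

**Proof:**

By Lemma 5, the problem with disposal satisfies Assumption 1, and its error (3) is at least (13). Apply Theorem 1. $\square$

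The number of producers affects these bounds only through $G$ and $R$.

### 3.2 Resource distribution

Let $\mathcal Y$ be a compact convex set of distributions $y=(y_i)_{i=1}^I$ with $y_i\in\mathbb R^m_+$ and $\sum_iy_i\le b$. Let $c$ be a continuous convex cost. The problem is

$$
f^*=\max_{x_i\in X_i,\ y\in\mathcal Y}\ \sum_{i=1}^If_i(x_i)-c(y)\quad\text{s.t.}\quad A_ix_i\le y_i,\quad i=1,\dots,I. \tag{14}
$$

Every producer now has its own price vector. For $\mathbf p=(p_i)_{i=1}^I\in\mathbb R^{mI}$, the dual objective is

$$
\psi(\mathbf p)=\sum_{i=1}^I\Psi_i(p_i)+\max_{y\in\mathcal Y}\Big[\sum_{i=1}^I\langle p_i,y_i\rangle-c(y)\Big].
$$

We use Lemma 5 with $d=(b,\dots,b)$ and run DSMR in dimension $mI$.

> **Resource Distribution with Random Averaging (DISR)**
>
> 1. The distributor delivers $y[t]$, the $\lambda$-weighted average of its best responses to $\mathbf p[0],\dots,\mathbf p[t]$.
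>
> 2. Producer $i$ forms the $\lambda$-weighted averages $x_i[t]$ and $s_i[t]$ of its best production and disposal responses.
>
> 3. Producer $i$ computes $p_i^+[t+1]=\zeta_i+\frac RG\,W[t]\,\big(A_ix_i[t]+s_i[t]-y_i[t]\big)$.
>
> 4. Producer $i$ posts the $\mu$-weighted average of its own forecasts.

**Theorem 3 (Convergence of Resource Distribution)** *Assume Slater's condition for (14) and exact Borel best responses. Let $R>0$ bound the norm of a minimizer of $\psi$ on $\mathbb R^{mI}_+$. Let $G$ bound the norm of $(A_ix_i+s_i-y_i)_{i=1}^I$ for $x_i\in X_i$, $0\le s_i\le b$ and $y\in\mathcal Y$. Replace $m$ by $mI$ in (7)–(9). For DISR with the parameters (7), the quantity*

$$
\psi(\mathbf p[t]_+)-f^*+\Big|\sum_if_i(x_i[t])-c(y[t])-f^*\Big|+R\Big(\sum_i\big\|(A_ix_i[t]-y_i[t])_+\big\|^2\Big)^{1/2} \tag{15}
$$

*obeys the bounds (8) and (9).*

**Proof:**

Apply Lemma 5 and Theorem 1 to the variable $((x_i)_i,y)$ and the constraints $A_ix_i-y_i\le0$. $\square$

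### 3.3 Resource auction

Take $c=0$ and $\mathcal Y=\{y\ge0:\sum_iy_i\le b\}$. The distributor becomes an auctioneer. Its best response assigns each resource to a highest bidder, provided that this bid is positive.

**Corollary 2 (Resource Management via Auction)** *Under the assumptions of Theorem 3, run DISR for this auction. Let $p_{\max}[t]$ be the coordinatewise maximum of the vectors $p_i[t]_+$. The error (13), evaluated at the productions $x_i[t]$ and the prices $p_{\max}[t]$, is at most $\sqrt I$ times (15). In particular, it is $O(t^{-2/3}\ln^2t)$ almost surely.*

**Proof:**

Problems (12) and (14) now have the same value. Each $\Psi_i$ is nonincreasing in every coordinate. As in [17, Lemma 4], this gives

$$
\Psi(p_{\max}[t])\le\sum_i\Psi_i(p_i[t]_+)+\langle p_{\max}[t],b\rangle=\psi(\mathbf p[t]_+).
$$

Further, $\sum_iA_ix_i[t]-b\le\sum_i(A_ix_i[t]-y_i[t])_+$. The Cauchy–Schwarz inequality and (9) finish the proof. $\square$

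## Appendix

**Proof of Lemma 1:**

Since $\|p[0]\|\le1$, $W[0]\le5$ and $\|z[0]\|\le6$, we have

$$
V[0]=W[0]\langle g(p[0]),p[0]\rangle+\tfrac12\|z[0]\|^2+4\le27.
$$

Put $F=\sum_{r\le t}\lambda[r]\ell(p[r])$ and $u=\|z[t]-\zeta\|$. The subgradient inequality gives $\ell(p)+\langle g(p),p^*\rangle\le0$. Hence $F\le\langle z[t]-\zeta,p^*\rangle\le u$. Also $\frac12\|z[t]\|^2+4\ge2\|z[t]\|+2\ge2u$. Therefore

$$
V[t]\ge\Phi(q[t])-F+2u\ge\Phi(q[t])+u\ge0. \tag{16}
$$

For the dual term of (3), note that $\varphi(\lambda)\le\Phi(q')+\beta\lambda$ by (5). Convexity of $\varphi$ and (16) give

$$
W[t-1]\,\Psi(p[t])\le\varphi(\alpha)\le\max\{\varphi(0),\varphi(\lambda)\}\le V[t-1]+V[t]+1.
$$

For the primal terms, we have $W[t]\,\|Ax[t]-b\|=u\le V[t]$. Concavity of $f$ and the inequality $f(x[t])+\langle p^*,b-Ax[t]\rangle\le0$ give $F\le W[t]f(x[t])\le u$. By (16), $W[t]\,|f(x[t])|\le V[t]$.

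Finally, $W[t]\ge W[t-1]\ge4+\frac14(t-1)\gamma[t]\ge\frac14t\gamma[t]$. $\square$

**Proof of Lemma 2:**

We work under $\mathbb P(\cdot\mid B)$ and omit $B$ and $t$ from the notation. Under this law, $(\alpha,\beta)$ keeps its distribution and is independent of $S$. Write $g=g(q+\alpha v)$.

*Step 1: forward and backward lines.* Besides $\varphi(r)=\Phi(q+rv)$, consider

$$
\hat\varphi(r)=\Phi(\hat q+rv'),\qquad \hat q=q'-\lambda v'.
$$

The function $\varphi$ is determined by $S$, and $\hat\varphi$ is determined by $(S',\lambda)$. Both are convex and defined for $r\ge-2$, because $W\ge4$. Their subgradients $\varphi'$ and $\hat\varphi'$ are taken from the selection $\nabla\Phi$. By (5),

$$
(\hat q+rv')-(q+rv)=(\alpha-r)\,\lambda\,(g,0).
$$

Consequently,

$$
|\hat\varphi(r)-\varphi(r)|\le|\alpha-r|\,\lambda,\qquad 
\varphi'(\alpha)-\hat\varphi'(\alpha)=\lambda\|g\|^2. \tag{17}
$$

Define

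$$
\xi=\lambda\varphi'(\alpha)-\varphi(\lambda)+\varphi(0),\qquad 
\hat\xi=\lambda\hat\varphi'(\alpha)-\hat\varphi(\lambda)+\hat\varphi(0),
$$

$$
e^+=\hat\varphi(\lambda)-\varphi(\lambda)+\tfrac12\lambda^2\|g\|^2,\qquad 
e^-=\varphi(0)-\hat\varphi(0)+\tfrac12\lambda^2\|g\|^2 .
$$

We have $\varphi'(\alpha)=\langle g,z\rangle+\ell(p[t])$ and $\hat\varphi(\lambda)=\Phi(q')$. Expanding $\|z-\lambda g\|^2$ and using (17), we get

$$
V[t]-V[t-1]=e^+-\xi,\qquad e^++e^-=\xi-\hat\xi . \tag{18}
$$

Given $(S,\lambda)$, the variable $\alpha$ is uniform on $[0,\lambda]$, so $\mathbb E(\xi\mid S,\lambda)=0$. Thus we have to bound $\mathbb Ee^+$. By (17),

$$
|e^+|\le\tfrac32\gamma^2,\qquad |\xi-\hat\xi|\le2\gamma^2 .
$$

This proves the first bound of the lemma. For the second, we bound $\mathbb E(e^++e^-)$ from above and $\mathbb Ee^-$ from below. In what follows, $\mathcal I$ may be any positive upper bound on the mutual information. The case of zero information then follows by a limit.

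*Step 2: the sum $e^++e^-$.* Define $\hat\kappa$ as in (6), with $\hat\varphi$ in place of $\varphi$. All slopes of $\varphi$ on $[0,\gamma]$ lie between $(\varphi(0)-\varphi(-\gamma))/\gamma$ and $(\varphi(2\gamma)-\varphi(\gamma))/\gamma$, and likewise for $\hat\varphi$. Together with (17), this gives

$$
|\xi|\le\kappa,\qquad|\hat\xi|\le\hat\kappa,\qquad|\kappa-\hat\kappa|\le4\gamma^2 .
$$

Put $k=\mathbb E\kappa+4\gamma^2$. Then $\gamma k=\mathbb EK$, and $k$ bounds both $\mathbb E\kappa$ and $\mathbb E\hat\kappa$.

For $\rho>0$, introduce the cutoffs $\chi=\rho/(\rho+\kappa)$ and $\hat\chi=\rho/(\rho+\hat\kappa)$. They satisfy

$$
0\le1-\hat\chi\le\hat\kappa/\rho,\qquad|\hat\chi-\chi|\le4\gamma^2/\rho,\qquad(\hat\kappa\hat\chi)^2\le\rho\hat\kappa .
$$

In the identity

$$
\xi-\hat\xi=(\xi-\hat\xi)(1-\hat\chi)+\xi(\hat\chi-\chi)+\xi\chi-\hat\xi\hat\chi ,
$$

the first two terms have total expectation at most $6\gamma^2k/\rho$. The third has expectation zero, because $\chi$ is determined by $S$.

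For the last term, fix $(S',\lambda)$. Then $\hat\kappa$ and $\hat\chi$ are fixed. The variable $\hat\xi$ is a function of $\alpha$, bounded by $\hat\kappa$, with mean zero under the uniform law on $[0,\lambda]$. Let $\Delta$ be the total variation distance between this uniform law and the law of $\alpha$ given $(S',\lambda)$. Then

$$
|\mathbb E(\hat\xi\mid S',\lambda)|\le2\hat\kappa\Delta .
$$

By the chain rule, the mutual information of $\alpha$ and $S'$ given $\lambda$ is at most $\mathcal I$. Pinsker's inequality gives $\mathbb E\Delta^2\le\mathcal I/2$. By Cauchy–Schwarz,

$$
|\mathbb E\hat\xi\hat\chi|\le2\,\mathbb E(\hat\kappa\hat\chi\Delta)\le\sqrt{2\rho k\mathcal I}.
$$

The choice $\rho=(\gamma^4k/\mathcal I)^{1/3}$ yields

$$
\mathbb E(e^++e^-)\le(6+\sqrt2)\,(\gamma k)^{2/3}\,\mathcal I^{1/3}. \tag{19}
$$

*Step 3: the backward term $e^-$.* Let $\hat g=g(\hat q)$. Since $q-\hat q=-\alpha\lambda(g,0)$, convexity gives

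$$
\varphi(0)-\hat\varphi(0)\ge-\alpha\lambda\langle\hat g,g\rangle\ge-\tfrac12\alpha\lambda\big(\|g\|^2+\|\hat g\|^2\big).
$$

Therefore

$$
e^-\ge\tfrac12\lambda\big(\beta\|g\|^2-\alpha\|\hat g\|^2\big). \tag{20}
$$

Put $\eta=\mathcal I^{1/3}$. We claim that

$$
\mathbb Ee^-\ge-8\gamma^2\eta. \tag{21}
$$

Since (20) implies $e^-\ge-\gamma^2/2$, we may assume $\eta\le\frac14$.

Write $(\alpha,\beta)=\gamma\,(u,w)$. The pair $(u,w)$ has the density $\frac4{3(u+w)}\ge1$ on

$$
\Omega=\{(u,w):\ u,w\ge0,\ \tfrac14\le u+w\le1\}.
$$

The densities of $w$ and of $u+w$ are at most $2$ and $\frac43$, respectively. Let $d(u,w)$ be the total variation distance between the law of $S'$ given $(u,w)$ and the law of $S'$. Pinsker's inequality gives

$$
\iint_\Omega d^2\,du\,dw\le\mathbb Ed^2\le\mathcal I .
$$

For a fixed number $r\in[0,1]$, define

$$
\vartheta(r)=\mathbb E\|g(q+r\gamma v)\|^2,\qquad\theta(r)=\mathbb E\|g(q'-r\gamma v')\|^2 .
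$$

The squared norms lie in $[0,1]$. Recall that $g=g(q'-\beta v')$ and $\hat g=g(q'-\lambda v')$. Hence, almost everywhere on $\Omega$,

$$
\big|\mathbb E(\|g\|^2\mid u,w)-\theta(w)\big|\le d(u,w),\qquad
\big|\mathbb E(\|\hat g\|^2\mid u,w)-\theta(u+w)\big|\le d(u,w). \tag{22}
$$

We also have $g=g(q+\alpha v)$ with $S$ independent of $(u,w)$. The first conditional expectation therefore equals $\vartheta(u)$, and $|\vartheta(u)-\theta(w)|\le d(u,w)$.

This forces $\theta$ to be nearly constant. Let $\bar\theta$ be the mean of $\theta$ on $[\frac14,\frac12]$. As $[0,\frac12]\times[\frac14,\frac12]\subset\Omega$, Jensen's inequality gives

$$
\int_0^{1/2}(\vartheta(u)-\bar\theta)^2\,du\le4\mathcal I .
$$

For $0\le w\le1-\eta$, the interval $\Omega_w=\{u\in[0,\frac12]:(u,w)\in\Omega\}$ has length at least $\eta$. Thus, for almost all such $w$,

$$
\eta\,(\theta(w)-\bar\theta)^2\le2\int_{\Omega_w}d(u,w)^2\,du+8\mathcal I .
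$$

Integrate over $w\le1-\eta$, and use $|\theta-\bar\theta|\le1$ on the remaining interval. We obtain

$$
\int_0^1|\theta(w)-\bar\theta|\,dw\le\sqrt{10\,\mathcal I/\eta}+\eta\le4.2\,\eta .
$$

Now take expectations in (20) and apply (22). The constant $\bar\theta$ cancels, since $\mathbb E[\lambda(\beta-\alpha)]=0$. Using the density bounds, we get

$$
\mathbb Ee^-\ge-\frac{\gamma^2}2\Big(\mathbb Ed+\mathbb E|\theta(w)-\bar\theta|+\mathbb E|\theta(u+w)-\bar\theta|\Big)
\ge-\frac{\gamma^2}2\Big(\eta+\frac{10}3\cdot4.2\,\eta\Big).
$$

This proves (21).

Finally, $k\ge4\gamma^2$ implies $\gamma^2\le0.4\,(\gamma k)^{2/3}$. Subtracting (21) from (19) gives $\mathbb Ee^+\le11\,(\gamma k)^{2/3}\mathcal I^{1/3}$. $\square$

**Proof of Lemma 3:**

Extend $g(q)$ by zero for $W\le0$. For fixed $(\alpha,\beta)$, the map (5) is the composition of

$$
(q,z)\mapsto(q+\alpha(z,1),z),\qquad(q,z)\mapsto(q,z-\lambda g(q)),\qquad(q,z)\mapsto(q+\beta(z,1),z).
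$$

Each map translates one block of variables by a Borel function of the other block. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. No continuity of $g$ is needed.

The triple $(p[0],W[0],\zeta)$ has constant density $(m/4)^m$ on its range. Passing to $P[0]=W[0]p[0]$ divides the density by $W[0]^m\ge4^m$. Passing from $\zeta$ to $z[0]$ preserves volume. So the density of $S[0]$ is at most $(m/16)^m$. The same bound holds for every $S[t]$, whose law is a mixture of volume-preserving images of the law of $S[0]$.

By (4), all states up to time $T$ lie in

$$
Q=\{4\le W\le T+5,\ \ \|P\|\le(T+6)^2,\ \ \|z\|\le T+6\}.
$$

The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence

$$
\operatorname{vol}Q\le(T+1)\,(2\pi e/m)^m\,(T+6)^{3m}.
$$

For a bounded nonnegative function $\nu$ on $Q$, let $h(\nu)=-\int\nu\ln\nu$. This integral is finite. Let $\nu_t$, $\nu_t'$ and $\nu_t''$ be the unnormalized densities of $S[t]$ on the events $\{\tau\ge t\}$, $\{\tau=t\}$ and $\{\tau>t\}$. Since $\nu_t=\nu_t'+\nu_t''$,

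$$
h(\nu_t)\le h(\nu_t')+h(\nu_t''). \tag{23}
$$

Under $\mathbb P(\cdot\mid B_t)$, the new weights are independent of $S[t-1]$. By preservation of volume, the entropy of $S[t]$ given these weights equals the entropy of $S[t-1]$. Mutual information is the difference between entropy and conditional entropy. As $\nu_t$ and $\nu_{t-1}''$ both have mass $\mathbb P(B_t)$, it follows that

$$
\mathbb P(B_t)\,\mathcal I_{B_t}[t]=h(\nu_t)-h(\nu_{t-1}'').
$$

Sum this over $t$, using (23) and $\nu_T=\nu_T'$:

$$
\sum_{t=1}^T\mathbb P(B_t)\,\mathcal I_{B_t}[t]\le\sum_{t=0}^Th(\nu_t')-h(\nu_0).
$$

The functions $\nu_t'$ together form a probability density on $\{0,\dots,T\}\times Q$. Their entropies thus add up to at most $\ln((T+1)\operatorname{vol}Q)$. Also $-h(\nu_0)\le m\ln(m/16)$. The right-hand side is therefore at most

$$
2\ln(T+1)+m\ln\frac{2\pi e}{16}+3m\ln(T+6)\le6m\ln(T+6).\qquad\square
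$$

**Proof of Lemma 4:**

For a state $S=(q,z)$ and $0\le\gamma\le1$, put

$$
J(S,\gamma)=\gamma\,[\Phi(q+2\gamma v)-\Phi(q-2\gamma v)].
$$

In the notation of the proof of Lemma 2, inequality (17) gives

$$
J(S',\gamma)=\gamma\,[\hat\varphi(\lambda+2\gamma)-\hat\varphi(\lambda-2\gamma)]\ge\gamma\,[\varphi(\lambda+2\gamma)-\varphi(\lambda-2\gamma)]-4\gamma^3 .
$$

By convexity and $\lambda\le\gamma$,

$$
\varphi(\lambda+2\gamma)-\varphi(2\gamma)\ge\tfrac\lambda\gamma\,[\varphi(2\gamma)-\varphi(\gamma)],\qquad
\varphi(\lambda-2\gamma)-\varphi(-2\gamma)\le\tfrac\lambda\gamma\,[\varphi(0)-\varphi(-\gamma)].
$$

Hence $J(S',\gamma)-J(S,\gamma)\ge\lambda\kappa-4\gamma^3$. As $\lambda\ge\gamma/4$,

$$
K[t]\le20\gamma[t]^3+4\big(J(S[t],\gamma[t])-J(S[t-1],\gamma[t])\big). \tag{24}
$$

For $|r|\le2$, the price $p$ that corresponds to $q[t]+rv[t]$ satisfies $\|p\|\le3D[t]$, by (4) and $W[t]\ge4$. The slope of $\Phi$ along $v[t]$ at this point is $\Psi(p)+\langle g(p),z[t]-p\rangle$. Since $0\le\Psi(p)\le\|p-p^*\|$, the absolute value of this slope is at most $8D[t]$. Consequently,

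$$
|J(S[t],\gamma)-J(S[t],\gamma')|\le32D[t]\,|\gamma^2-\gamma'^2|\qquad\text{for }\gamma,\gamma'\in[0,1].
$$

Note also that $J(\cdot,0)=0$. The differences of $J$ in (24), summed over $t_0<t\le T$, are therefore at most

$$
32\Big(D[t_0]\gamma[t_0+1]^2+\sum_{t=t_0+1}^{T-1}D[t]\big(\gamma[t]^2-\gamma[t+1]^2\big)+D[T]\gamma[T]^2\Big).
$$

Summation by parts and $D[t]-D[t-1]\le\gamma[t]$ bound this by

$$
64D[t_0]\gamma[t_0+1]^2+32\sum_{t=t_0+1}^T\gamma[t]^3 .
$$

Substitution into the sum of (24) proves the lemma. $\square$

**Proof of Proposition 1:**

Here $\Psi(p)=|p|$, $\Phi(P,W)=|P|$ and $\ell=0$. Almost surely, all $p[t]$ and $z[t]$ are nonzero and $\zeta\ne0$.

Suppose first that $s\ge\frac13$. Then $W[t]\to\infty$ and $W[t]=O(t^{2/3})$. If $\mathcal E[t]=o(t^{-2/3})$, then $|z[t]-\zeta|=W[t]\,|x[t]|\to0$. Averaging gives $p[t]\to\zeta\ne0$, a contradiction.

Now let $s<\frac13$. Below, $c$ denotes positive absolute constants. Put

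$$
H=|P|+\tfrac12z^2=V-4,\qquad\sigma=-P/z .
$$

In (18) we have $e^+\ge\frac12\lambda^2-\beta\lambda\,g\operatorname{sign}(P+\lambda z)$. The product of the two signs is $-1$ exactly when $\alpha<\sigma<\lambda$. Hence

$$
\mathbb E(H'-H\mid S)\ge2\,\mathbb E\big(\beta\lambda\,\mathbf 1\{\alpha<\sigma<\lambda\}\mid S\big)\ge0. \tag{25}
$$

Fix a large $T$, and put $\gamma=T^{-s}$ and $L=T^{1/3-s}$. For $T\le t\le3T$, we have $\frac23\gamma\le\gamma[t]\le\gamma$, and so $\gamma/6\le\lambda[t]\le\gamma$. Call a state *slow* if $H\le10^6\gamma^2$. Call it *active* if it is slow or $\sigma\in[\gamma/10,\gamma/2]$. Let $\tau$ be the first $t\ge T$ with $H[t]>L$, capped at $2T$.

*Active states produce growth.* The function $U(H)=\sqrt{H^2+\gamma^4}$ is convex and nondecreasing on $H\ge0$. By (25), $U(H[t])$ is a submartingale. We claim that its expected increment at an active state is at least $c\gamma^2$.

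If the state is not slow, this follows from (25), the event $\{\alpha<\gamma/10,\ \lambda>\gamma/2\}$, and $U'(H)\ge\frac12$. If it is slow, fix $\lambda$. Then $H'-H$ is a piecewise affine function of $\alpha$, with at most four pieces and slopes $\pm\lambda$. Thus $|H'-H|\ge c\gamma^2$ with probability at least $\frac12$. The claim follows from (25) and the strict convexity of $U$ on the scale $\gamma^2$.

If $\tau>T$, then $H[\tau]\le CL$. By optional stopping, the expected number of active states in $[T,\tau)$ is at most $CL/\gamma^2$.

*Active states are frequent.* By (5), $(\sigma-\alpha)z=(\sigma'+\beta)z'$ and $|z-z'|=\lambda$. A state that is not slow and has $|\sigma|\le3\gamma$ satisfies $|z|\ge1400\gamma$. If either of $S,S'$ is of this kind, then

$$
0.99\lambda\le\sigma-\sigma'\le1.01\lambda. \tag{26}
$$

On $[T,\tau)$ we have $|z|\le\sqrt{2L}$, so $g$ changes sign at least once in every $C\sqrt L/\gamma$ iterations. A sign change between $p[t]$ and $p[t+1]$ implies $|\sigma[t]|\le\gamma$. Going backwards with (26), within 20 iterations we meet a slow state or a state with $\sigma\in[\gamma,3\gamma]$.

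From any state with $\sigma\in[\gamma,3\gamma]$, the next 20 weights $\lambda$ are all at most $\gamma/3$ with conditional probability at least $9^{-20}$. In that case, (26) shows that an active state is reached within these iterations.

Cut time after $T$ into blocks of length $\lceil C\sqrt L/\gamma\rceil$, with $C$ large enough. Apply the last observation at the first state of a block with $\sigma\in[\gamma,3\gamma]$. A block that starts before $\tau$ then contains $\tau$, or an active state before $\tau$, with conditional probability at least $9^{-20}$. It follows that

$$
\mathbb E(\tau-T)\le C\,\frac{\sqrt L}\gamma\Big(\frac L{\gamma^2}+1\Big)\le C\,T^{(1+3s)/2}=o(T).
$$

*Conclusion.* With probability tending to one, $H[t]>L$ for some $t\in[T,2T]$. At that time, $|P|>L/2$ or $|z|>\sqrt L$. In the second case, continue until $W$ has grown by $\sqrt L/4$, which takes $o(T)$ iterations. Meanwhile $z$ keeps its sign and $|z|\ge\sqrt L/2$, so $P$ moves by at least $L/8$.

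In both cases, $|P[t]|\ge L/16$ for some $t\in[T,3T]$. At this time,

$$
W[t]\,\mathcal E[t]\ge|P[t]-\beta[t]z[t]|+|z[t]-\zeta|\ge|P[t]|-1 .
$$

Since $W[t]\le CT^{1-s}$, we get $t^{2/3}\mathcal E[t]\ge c$. Letting $T\to\infty$ proves the proposition. $\square$
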